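# Kantorovich's Theorem at the Endpoint for Generalized Equations under the Aubin Property: Counterexamples and the Exact Classes of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regmi, Argyros, George and Warden state a Kantorovich-type theorem for Newton-like methods for $F(x)+G(x)\ni0$ in arbitrary Banach spaces under the Aubin property. This generality cannot be reached: two quadratic equations on $\ell_1$ satisfy all the hypotheses, with Kantorovich parameter $h=1/2$, and have no solution. We determine the real domain spaces in which Kantorovich's theorem ($F'$ Lipschitz, $G$ with closed graph, $h\le 1/2$) holds under the Aubin property. They are exactly the compactly locally uniformly rotund (CLUR) spaces. For problems with $F'(x)-F'(x_0)$ compact they are exactly the nearly strongly convex spaces, and for $G$ with convex graph exactly the nearly very convex spaces. In CLUR spaces we also obtain a convergent sequence for general Newton-like methods, with the expected error bounds under a strict monotonicity condition on the majorants. The obstruction arises only when the first step has exactly the largest length allowed.

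*Key words and phrases.* Generalized equation; Newton-like methods; Aubin property; semi-local convergence; nearest points; rotundity.

## 1. Introduction

Throughout, $B_1$ and $B_2$ are real Banach spaces, $D\subset B_1$ is open and convex, $F:D\to B_2$ is continuous, and $G:B_1\rightrightarrows B_2$ has closed graph. We study the generalized equation

$$F(x)+G(x)\ni0 \tag{1.1}$$

and the Newton-like method (NLM)

$$F(x_n)+L(x_n)(x_{n+1}-x_n)+G(x_{n+1})\ni0,\qquad n=0,1,2,\dots, \tag{1.2}$$

where each $L(x):B_1\to B_2$ is bounded and linear. Newton's method is the case $L=F'$, and the modified Newton method is the case $L\equiv F'(x_0)$.

Kantorovich's condition $h\le1/2$ allows equality, and his theorem places a solution in a closed ball. Robinson [17] extended it to cone inclusions for reflexive $B_1$, an assumption kept in [9]. Strongly regular problems are treated in [10, 13]. Semi-local results under the Aubin property or metric regularity appear in [1, 3, 6, 18]. Regmi, Argyros, George and Warden [16, Theorem 3.1] state a unified version for (1.2) in all Banach spaces, again with equality allowed.

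The Aubin property, however, bounds distances that need not be attained. Zubelevich [19] handles the equality case for coincidence equations by assuming that closed balls are covered, which is an attainment hypothesis. In no infinite-dimensional space does this hypothesis follow from the Aubin property with the same constant (Example 4.1). We therefore ask how far the theorem of [16] can go.

For Newton's method with Lipschitz $F'$ and $h\le 1/2$, Theorem 4.4 gives the complete answer in three classes of problems.

| Class | Problems | Kantorovich's theorem holds if and only if $B_1$ is |
|---|---|---|
| I | all | compactly locally uniformly rotund (CLUR) |
| II | $F'(x)-F'(x_0)$ compact for each $x$, e.g. $\dim B_2<\infty$ | nearly strongly convex |
| III | $G$ with convex graph | nearly very convex |

Outside these spaces there is a problem of the class with quadratic $F$, $h=1/2$ and no solution at all. Reflexivity is necessary for none of the classes, and it is sufficient only for class III.

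For general NLM, Theorem 3.4 produces a convergent sequence in CLUR spaces. It satisfies the error bounds of [16] under a strict monotonicity condition. This needs a new argument even in Hilbert space, where the step-by-step majorization used in [16] can fail. All these questions concern the endpoint: if the bound on the first step is strict, no geometry is needed (Remark 3.6).

The use of rotundity to make a nearly collinear minimizing sequence converge comes from approximation theory. It goes back to Stechkin (see [4]) and was developed by Fitzpatrick [11], Fitzpatrick and Giles [12], and Ni [14]. We know of no earlier use of it to delimit Kantorovich's theorem.

Section 2 collects background, Section 3 proves the positive results, Section 4 gives the counterexamples and the characterization, and Section 5 concludes.

## 2. Mathematical Background

Open and closed balls are written $S(x,r)$ and $S[x,r]$. The excess of $C_1$ over $C_2$ is $e(C_1,C_2)=\sup_{x\in C_1}\operatorname{dist}(x,C_2)$, taken to be $0$ if $C_1$ is empty.

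**Definition 2.1.** *For $Q:B_1\rightrightarrows B_2$, the Aubin property of $Q^{-1}$ at $(0,x_1)$, with constant $\lambda>0$ and radii $\alpha,\beta>0$, is the inequality*

$$e\big(Q^{-1}(y)\cap S[x_1,\alpha],\,Q^{-1}(y')\big)\le\lambda\|y-y'\|\quad\text{for all }y,y'\in S[0,\beta]. \tag{2.1}$$

**THEOREM 2.2** (Dontchev and Hager [7]; see [8, Theorem 5E.2]). *Let $\Psi:B_1\rightrightarrows B_1$ have closed graph, and let $c\in B_1$, $a>0$, $\kappa\in[0,1)$. Assume that*

*(i) $\operatorname{dist}(c,\Psi(c))<(1-\kappa)a$;*

*(ii) $e(\Psi(z)\cap S[c,a],\Psi(z'))\le\kappa\|z-z'\|$ for all $z,z'\in S[c,a]$.*

*Then $\Psi$ has a fixed point in $S[c,a]$.*

In [16] this principle is quoted with "$\le$" in (i) and applied in that form. That is the gap exposed by our examples.

**Definition 2.3** ([2, 15]). *Let $u,v_1,v_2,\dots$ range over unit vectors of $B_1$, and $f$ over norm-one functionals. The space $B_1$ is*

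- *CLUR if $\|u+v_k\|\to2$ implies that $\{v_k\}$ has a convergent subsequence;*
- *nearly strongly convex if $f(u)=1$ and $f(v_k)\to1$ imply that $\{v_k\}$ has a convergent subsequence;*
- *nearly very convex if $f(u)=1$ and $f(v_k)\to1$ imply that $\{v_k\}$ has a weakly convergent subsequence.*

Each property implies the next. Finite-dimensional spaces and locally uniformly rotund spaces are CLUR. Reflexive spaces are nearly very convex.

## 3. Convergence

Fix $x_0\in D$, $\lambda>0$ and a bounded linear operator $M:B_1\to B_2$. Put

$$Q(z)=F(x_0)+M(z-x_0)+G(z),\qquad N(x)=\{z:\ F(x)+L(x)(z-x)+G(z)\ni0\}.$$

Thus $N(x)$ is the closed set of possible successors of $x$. Assume the following.

**(C1)** The functions $w_0:[0,\infty)\to[0,\infty)$ and $\omega:[0,\infty)^2\to[0,\infty)$ are continuous and nondecreasing in each variable, and $\omega(r,a)>0$ for $a>0$. Set

$$T(r,r',a)=\frac{\omega(r,a)\,a}{1-w_0(r')}.$$

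With $s_0=0$, $s_1>0$ and $d_n=s_{n+1}-s_n$, the recursion $d_n=T(s_{n-1},s_n,d_{n-1})$ satisfies $w_0(s_n)<1$ for all $n$, and $s=\lim s_n<\infty$.

**(C2)** $S[x_0,s]\subset D$, and for all $x,z\in S(x_0,s)$,

$$\lambda\|L(x)-M\|\le w_0(\|x-x_0\|),$$
$$\lambda\|F(z)-F(x)-L(x)(z-x)\|\le\omega(\|x-x_0\|,\|z-x\|)\,\|z-x\|.$$

**(C3)** A point $x_1\in N(x_0)$ is given with $\|x_1-x_0\|\le s_1$.

**(C4)** Inequality (2.1) holds with $\alpha>s-s_1$ and $\lambda\beta>s-s_1+w_0(0)s_1$.

For the error bounds we also use:

**(C5)** Either $w_0$ is strictly increasing on $[0,s]$, or $\omega(\cdot,a)$ is strictly increasing on $[0,s]$ for every $a>0$.

Two special cases matter below.

**The conditions of [16].** The second inequality of $(A_5)$ in [16] is printed with $L(x)$, but the proof there needs a bound on $F'(x)-M$. We read it as $\lambda\|F'(x)-M\|\le w_1(\|x-x_0\|)$, and we take $s<\rho$ as stated there. Our counterexamples satisfy both readings of $(A_5)$. Conditions $(A_1)$–$(A_8)$ then give (C1)–(C4), with the same sequence $\{s_n\}$, for

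$$\omega(r,a)=\int_0^1w(\theta a)\,d\theta+w_0(r)+w_1(r).$$

Indeed, $(A_7)$ gives $\alpha>s-s_1$ and

$$s-s_1+w_0(0)s_1=\sum_{n\ge0}\big[w_0(s_n)+\omega(s_n,d_n)\big]d_n<\int_0^\rho w_0(t)\,dt+\omega(\rho,\rho)\rho\le\lambda\beta .$$

Only trivial cases are lost. If $s_1=0$, then $x_0$ is a solution. If $\omega(r,a)=0$ for some $a>0$, then $F'\equiv M=L(x_0)$ on $S[x_0,s]$, and $x_1$ is a solution.

**Kantorovich problems.** By this we mean data satisfying (C3) and (C4), with $L=F'$, $M=F'(x_0)$, $w_0(t)=lt$ and

$$\lambda\|F'(x)-F'(z)\|\le l\|x-z\|\ \text{ on }D,\qquad 0<h:=ls_1\le\tfrac12,$$
$$s=\frac{1-\sqrt{1-2h}}{l},\qquad S[x_0,s]\subset D.$$

Then (C1), (C2) and (C5) hold with $\omega(r,a)=la/2$, and $\{s_n\}$ is Kantorovich's classical sequence. Classes I–III consist of Kantorovich problems.

In the rest of this section we rescale the norm of $B_2$ so that $\lambda=1$. Put

$$\gamma=\min\{\alpha,\ \beta-w_0(0)s_1\}-(s-s_1)>0,$$
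$$P(x,z)=F(x_0)+M(z-x_0)-F(x)-L(x)(z-x).$$

Then $z\in N(x)$ if and only if $z\in Q^{-1}(P(x,z))$. The map $P(x,\cdot)$ is affine with linear part $M-L(x)$. Note also that all $d_n$ are positive and that $w_0<1$ on $[0,s)$.

**LEMMA 3.1.** *Let $x\in D$, $\|L(x)-M\|\le\kappa<1$ and $c\in Q^{-1}(b)$. Suppose that*

$$\|P(x,c)-b\|<(1-\kappa)a,\qquad\|c-x_1\|+a\le\alpha,\qquad\|b\|+a\le\beta.$$

*Then $N(x)$ meets $S[c,a]$.*

*Proof.* For $z\in S[c,a]$ we have $z\in S[x_1,\alpha]$ and $\|P(x,z)-b\|<a$, hence $\|P(x,z)\|\le\beta$. By (2.1), Theorem 2.2 applies to $\Psi=Q^{-1}(P(x,\cdot))$. □

**LEMMA 3.2.** *Let $x_0,x_1,\dots,x_n$, $n\ge1$, be generated by NLM. Suppose that*

- *$\|x_j-x_0\|\le r_j<s$ for $0\le j\le n$;*
- *$\|x_{j+1}-x_j\|\le a_j$ for $0\le j<n$;*
- *$a_j\ge T(r_{j-1},r_j,a_{j-1})$ for $1\le j<n$.*

*Then*

$$\|P(x_{n-1},x_n)\|\le w_0(0)s_1+a_1+\dots+a_{n-1}. \tag{3.1}$$

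*If, moreover, $a_n>T(r_{n-1},r_n,a_{n-1})$ and $a_1+\dots+a_n\le s-s_1+\gamma$, then $N(x_n)$ meets $S[x_n,a_n]$.*

*Proof.* First, $P(x_0,x_1)=(M-L(x_0))(x_1-x_0)$ has norm at most $w_0(0)s_1$. For $1\le j\le n$, the vector

$$P(x_j,x_j)-P(x_{j-1},x_j)=F(x_{j-1})+L(x_{j-1})(x_j-x_{j-1})-F(x_j) \tag{3.2}$$

has norm at most $\omega(r_{j-1},a_{j-1})a_{j-1}$. So for $1\le j<n$,

$$\|P(x_j,x_{j+1})-P(x_{j-1},x_j)\|\le w_0(r_j)a_j+\omega(r_{j-1},a_{j-1})a_{j-1}\le a_j .$$

This proves (3.1). For the last assertion, apply Lemma 3.1 with $x=c=x_n$, $b=P(x_{n-1},x_n)$, $\kappa=w_0(r_n)$ and $a=a_n$. □

The next lemma shows that a fixed gain in distance from $x_0$ pays for a slightly overlong step.

**LEMMA 3.3.** *Let $m\ge1$ and $0<\sigma<d_m$. There are positive numbers $a_n$, $n\ge m$, with $a_m>d_m$ and the following property. If*

$$r_m=s_m,\qquad r_{m+1}=s_{m+1}-\sigma,\qquad r_{n+1}=r_n+a_n\quad(n>m),$$

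*then $r_n<s$ and $a_n>T(r_{n-1},r_n,a_{n-1})$ for all $n>m$, and $\sum_{n\ge m}a_n\le s-s_m+\gamma$. Under (C5) one can also arrange that $\sum_{j\ge n}a_j\le s-s_n$ for every $n\ge m$.*

*Proof.* Put $\delta=\min\{\sigma,\gamma\}/4$. Since $0<d_n\to0$, there is $p$ with $s_p>s-\sigma/2$ and $d_{p+1}<d_p$. Fix $q\in(d_{p+1}/d_p,1)$. By monotonicity,

$$T(r,r',a)<qa\qquad\text{for }r,r'\le s_p,\ 0<a\le d_p. \tag{3.3}$$

Choose $k>m$ and $a_k$ with $d_k<a_k<\min\{d_p,(1-q)\delta\}$, and set $a_n=q^{n-k}a_k$ for $n>k$. For $n=k,k-1,\dots,m+1$ in turn, continuity of $T$ lets us choose

$$a_{n-1}\in(d_{n-1},\,d_{n-1}+\delta/k)\quad\text{with}\quad T(s_{n-1},s_n,a_{n-1})<a_n .$$

For $m<n\le k$ we get $r_n\le s_n-\sigma+\delta<s_n$, so the required inequality for $a_n$ holds. For $n\ge k$ we get $r_n\le s-\sigma+2\delta<s_p$, so (3.3) gives it for $n>k$. The sum of the $a_n$ is at most $s-s_m+2\delta$.

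Under (C5) we choose differently. Now $T(r,r',a)$, for $a>0$, decreases strictly when both $r$ and $r'$ decrease. So there is $\theta\in(0,1)$ with

$$T(s_{m+1}-\sigma,\ s_{m+2}-\sigma/2,\ d_{m+1})<\theta d_{m+2}.$$

Set $a_n=\theta d_n$ for $n\ge m+2$. Choose $a_{m+1}>d_{m+1}$ so that the last display still holds with $a_{m+1}$ in place of $d_{m+1}$. Then choose $a_m>d_m$ with $T(s_m,s_{m+1},a_m)<a_{m+1}$. Take both $a_m-d_m$ and $a_{m+1}-d_{m+1}$ smaller than $\frac12\min\{\sigma,(1-\theta)d_{m+2}\}$.

The tail bounds follow, and $r_n\le s_n-\sigma/2$ for $n>m$. The required inequality for $a_n$ holds by construction when $n=m+1$ or $m+2$. For $n>m+2$,

$$T(r_{n-1},r_n,a_{n-1})<T(s_{n-1},s_n,\theta d_{n-1})\le\theta d_n=a_n.\qquad\square$$

**THEOREM 3.4.** *Let $B_1$ be CLUR and assume (C1)–(C4). Then some NLM sequence starting with $x_0,x_1$ stays in $S(x_0,s)$ and converges to a solution $x^*\in S[x_0,s]$ of (1.1). Under (C5) it can be chosen so that*

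$$\|x^*-x_n\|\le s-s_n,\qquad n=0,1,2,\dots. \tag{3.4}$$

*Proof.* The limit of a convergent NLM sequence in $S(x_0,s)$ solves (1.1), because $F$ is continuous, $\|L(x_n)-M\|\le1$, and $G$ has closed graph.

Choose $x_{n+1}\in N(x_n)\cap S[x_n,d_n]$ for as long as possible. If this never fails, all the assertions follow. Otherwise let it fail at $x_m$, where $m\ge1$. Lemma 3.2 gives $\operatorname{dist}(x_m,N(x_m))\le d_m$, so this distance equals $d_m$ and is not attained. Take $z_k\in N(x_m)$ with $\|z_k-x_m\|\to d_m$. Then $\limsup\|z_k-x_0\|\le s_{m+1}$.

Suppose that $\|z_k-x_0\|\to s_{m+1}$. Put

$$u=\frac{x_m-x_0}{s_m},\qquad v_k=\frac{z_k-x_m}{\|z_k-x_m\|},$$

and let $f_k$ be a norming functional of $z_k-x_0$. Since $\|u\|\le1$ and

$$s_mf_k(u)+\|z_k-x_m\|f_k(v_k)\to s_m+d_m,$$

we get $f_k(u)\to1$ and $f_k(v_k)\to1$. Hence $\|u\|=1$ and $\|u+v_k\|\to2$. By the CLUR property a subsequence of $\{z_k\}$ converges. Its limit lies in $N(x_m)\cap S[x_m,d_m]$, a contradiction.

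So for some $\sigma\in(0,d_m)$, infinitely many $k$ satisfy $\|z_k-x_0\|\le s_{m+1}-\sigma$. Take $a_n,r_n$ from Lemma 3.3, and put $a_n=d_n$, $r_n=s_n$ for $n<m$. Let $x_{m+1}$ be one of these $z_k$ with $\|z_k-x_m\|\le a_m$. By induction, Lemma 3.2 continues the sequence with $\|x_{n+1}-x_n\|\le a_n$ and $\|x_n-x_0\|\le r_n$. It converges because $\sum a_n<\infty$. Under (C5), the tail bounds give (3.4). □

For Newton's method more is true: every step can be majorized, and less geometry is needed in classes II and III.

**THEOREM 3.5.** *Consider a Kantorovich problem, and assume one of the following:*

*(I) $B_1$ is CLUR;*

*(II) $B_1$ is nearly strongly convex and $F'(x)-F'(x_0)$ is compact for each $x\in D$;*

*(III) $B_1$ is nearly very convex and $G$ has convex graph.*

*Then some Newton sequence starting with $x_0,x_1$ satisfies $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$ for all $n$. It converges to a solution $x^*\in S[x_0,s]$, and (3.4) holds.*

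*Proof.* Suppose that $x_0,\dots,x_m$, $m\ge1$, satisfy the step bounds but

$$N(x_m)\cap S[x_m,d_m]=\emptyset. \tag{3.5}$$

It suffices to derive a contradiction. Put

$$A=M-F'(x_m),\qquad\kappa=ls_m,\qquad q=\frac{1+\kappa}2,\qquad\tau_j=(1-q)q^jd_m .$$

Then $\|A\|\le\kappa<1$ and $2\tau_0=(1-\kappa)d_m=ld_{m-1}^2/2$.

*Step 1: solving the subproblem by half steps.* Start with $c_0=x_m$ and $b_0=P(x_{m-1},x_m)$, so that $c_0\in Q^{-1}(b_0)$. Both $\|c_0-x_1\|$ and, by (3.1), $\|b_0\|$ are at most $s_m-s_1$. Given $c_j\in Q^{-1}(b_j)$, set

$$R_j=P(x_m,c_j)-b_j,\qquad b_{j+1}=b_j+\tfrac12R_j,$$

and choose $c_{j+1}\in Q^{-1}(b_{j+1})\cap S[c_j,\tau_j]$ if possible. Then

$$R_{j+1}=\tfrac12R_j+A(c_{j+1}-c_j). \tag{3.6}$$

By (3.2), $\|R_0\|\le2\tau_0$. Induction gives

$$\|R_j\|\le2\tau_j,\qquad\|c_j-x_m\|\le(1-q^j)d_m,\qquad\|b_j-b_0\|\le(1-q^j)d_m .$$

If the construction never stopped, $\lim c_j$ would lie in the set (3.5). So for some $j$, fixed from now on, the closed set $C=Q^{-1}(b_{j+1})$ misses $S[c_j,\tau_j]$. By (2.1), $\operatorname{dist}(c_j,C)\le\tau_j$. Choose $z_k\in C$ with $\|z_k-c_j\|\to\tau_j$, and put $v_k=(z_k-c_j)/\|z_k-c_j\|$.

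*Step 2: the residual bounds are tight.* Let

$$E(z)=P(x_m,z)-b_{j+1}=\tfrac12R_j+A(z-c_j).$$

We claim that

$$\|z-c_j\|+\frac{\|E(z)\|}{1-\kappa}\ge q^jd_m\qquad\text{for all }z\in C. \tag{3.7}$$

If $z\in C$ violates this, then $a=q^jd_m-\|z-c_j\|$ satisfies $\|E(z)\|<(1-\kappa)a$ and $\|z-x_m\|+a\le d_m$. Since $\tau_j\le\|z-c_j\|$, also $\|b_{j+1}-b_0\|+a\le d_m$. Lemma 3.1 then gives a point of $N(x_m)$ in $S[z,a]\subset S[x_m,d_m]$, contrary to (3.5).

As $(1-\kappa)(q^jd_m-\tau_j)=(1+\kappa)\tau_j$, inequality (3.7) provides $\zeta_k\in B_2^*$ with $\|\zeta_k\|\le1$ and

$$\liminf_k\zeta_k(E(z_k))\ge(1+\kappa)\tau_j. \tag{3.8}$$

In case (III) we can take $\zeta_k$ independent of $k$. Indeed, the set $\{(z-c_j,\,E(z)/(1-\kappa)):z\in C\}$ is then convex. By (3.7) it misses the open ball of radius $q^jd_m$ about the origin of $B_1\times B_2$ with the sum norm. Separation gives functionals $g,\zeta$ of norm at most one such that

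$$g(z-c_j)+\frac{\zeta(E(z))}{1-\kappa}\ge q^jd_m\qquad\text{for all }z\in C,$$

and (3.8) follows with $\zeta_k=\zeta$.

Since $\|R_j\|\le2\tau_j$ and $\|A\|\le\kappa$, (3.8) forces $\zeta_k(R_j)\to2\tau_j$ and $\zeta_k(Av_k)\to\kappa$. By (3.6), $\frac12\zeta_k(R_i)\ge\zeta_k(R_{i+1})-\kappa\tau_i$ for $i<j$. Descending induction therefore gives $\zeta_k(R_0)\to2\tau_0$.

*Step 3: alignment with the previous Newton step.* Write $d=d_{m-1}$ and put

$$u=\frac{x_m-x_{m-1}}d,\qquad H=F'(x_{m-1})-F'(x_m),\qquad f_k=\frac{\zeta_k\circ H}{ld}.$$

Then $\|u\|\le1$ and $\|f_k\|\le1$. Since $\|A-H\|\le ls_{m-1}=\kappa-ld$, we obtain $f_k(v_k)\to1$.

The functions

$$\chi_k(t)=lt-\zeta_k\big([F'(x_{m-1})-F'(x_{m-1}+tu)]u\big),\qquad0\le t\le d,$$

are nonnegative and $2l$-Lipschitz. By (3.2), $\int_0^d\chi_k(t)\,dt=2\tau_0-\zeta_k(R_0)\to0$. Hence they tend to zero uniformly. As $\chi_k(d)=ld(1-f_k(u))$, we get $f_k(u)\to1$, and in particular $\|u\|=1$.

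*Step 4: the geometry.* In case (I), $\|u+v_k\|\to2$, so a subsequence of $\{v_k\}$ converges.

In case (II), $H$ is compact, and so is its adjoint. Along a subsequence, $f_k\to f$ in norm, with $\|f\|=f(u)=1$ and $f(v_k)\to1$. Again a subsequence of $\{v_k\}$ converges.

In case (III), $f_k=f$ is constant, so a subsequence of $\{v_k\}$ converges weakly. Here $C$ is closed and convex, hence weakly closed.

In every case the limit $v$ satisfies $c_j+\tau_jv\in C\cap S[c_j,\tau_j]$. This contradicts the choice of $j$. □

**REMARK 3.6.** If (C1)–(C4) hold and $\|x_1-x_0\|<s_1$, a sequence majorized by $\{s_n\}$ exists in every Banach space, by the usual argument. Take $\theta_n$ strictly increasing from $\theta_0=\|x_1-x_0\|/s_1$ to $1$, and apply Lemma 3.2 with $r_n=s_n$ and $a_n=\theta_nd_n$.

## 4. Counterexamples and Characterization

Examples 4.1–4.3 are Kantorovich problems with quadratic $F$ and

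$$D=B_1,\quad x_0=0,\quad\lambda=l=1,\quad s_1=h\in(0,\tfrac12],\quad s=1-\sqrt{1-2h}.$$

In each of them (2.1) holds for all $\alpha$ and $\beta$. They therefore also satisfy $(A_1)$–$(A_8)$ of [16] for the modified Newton method. To see this, take $L\equiv M=F'(0)$, $w(t)=w_1(t)=t$, $w_0(t)=\max\{0,t-2\}$ and $\rho=2$. The sequence of [16] becomes $s_{n+1}=h+s_n^2/2$, which increases to $s$.

**Example 4.1** (a union of rays). Let $u,v_1,v_2,\dots$ be unit vectors such that $\{v_k\}$ has no convergent subsequence. Let $f_k$ be norm-one functionals with $f_k(u)\to1$, and let $0<\varepsilon_k\to0$. Put $B_2=\ell_\infty$, $x_1=hu$ and

$$F(x)=-\tfrac12\big(f_k(x)^2\big)_{k\ge1},\qquad G^{-1}(y)=\{x_1+(\varepsilon_k+\|y\|)v_k:\ k\ge1\},$$

with the point $x_1$ added to $G^{-1}(0)$. If all $f_k$ equal one functional $f$, take instead $B_2=\mathbb R$ and $F=-f^2/2$.

The derivative $F'$ is $1$-Lipschitz, $Q=G$, and $x_1\in N(x_0)$. Each branch of $G^{-1}$ is $1$-Lipschitz, and $\operatorname{dist}(x_1,G^{-1}(y))=\|y\|$. So (2.1) holds.

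To see that the graph is closed, take a convergent sequence in it. If one branch, or the added point, occurs infinitely often, the limit lies in the graph. Otherwise the branch indices tend to infinity. Since no subsequence of $\{v_k\}$ converges, the limit must have $y=0$ and $x=x_1$.

*(a) Steps cannot always be majorized.* Such data exist in every infinite-dimensional $B_1$, by Riesz's lemma. For $y\ne0$ the distance from $x_1$ to $Q^{-1}(y)$ equals $\|y\|$ and is not attained. Every second iterate of the modified Newton method satisfies

$$\|x_2-x_1\|>\|F(x_1)\|=h^2/2=s_2-s_1.$$

Thus inequality (3.3) of [16] fails, even in Hilbert space.

*(b) Solutions can fail to exist.* Assume also that $\theta_k=\min\{f_k(u),f_k(v_k)\}$ is positive and tends to $1$. Take $\varepsilon_k=\theta_k^{-2}-1+1/k$. Since $F(x_1)\ne0$, any solution has the form $x=hu+(\varepsilon_k+\|F(x)\|)v_k$ for some $k$. Then $t=f_k(x)$ satisfies

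$$h+\varepsilon_k+t^2/2\le t/\theta_k. \tag{4.1}$$

If $\|x\|\le s$, then $0<t\le s\le1$ and $h+t^2/2\ge t$. So (4.1) gives $\varepsilon_k\le\theta_k^{-1}-1$, which is false.

If $h=1/2$, then (4.1) and $t/\theta_k-t^2/2\le\theta_k^{-2}/2$ give $\varepsilon_k\le(\theta_k^{-2}-1)/2$, which is also false.

Hence there is no solution in $S[0,s]$, and for $h=1/2$ there is none in $B_1$.

**Example 4.2** (a cone inclusion). Suppose that $B_1$ is not nearly very convex. Take $f,u,v_k$ as in Definition 2.3, with $f(u)=1$, $f(v_k)\to1$ and no weakly convergent subsequence of $\{v_k\}$. Let $Z$ be the closed span of the $v_k$.

By the Eberlein–Šmulian theorem, $\{v_k\}$ has a weak\* cluster point $v\in Z^{**}\setminus Z$. The subspace $\ker v\subset Z^*$ separates the points of $Z$, since a vector annihilated by it is a multiple of $v$. As $Z$ is separable, countably many norm-one functionals $g_i\in\ker v$ already separate points. Hence

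$$p(z)=\sum_{i\ge1}2^{-i}|g_i(z)|$$

is a continuous norm on $Z$. Passing to a subsequence, we may assume $p(v_k)\to0$. The function $\varphi=f-p$ on $Z$ is continuous, superadditive and positively homogeneous, and $\varphi(v_k)\to1$.

Let $B_2=B_1\times\mathbb R$ carry the sum norm. Put $x_1=hu$ and

$$K=\{(z,t)\in Z\times\mathbb R:\ t\le\varphi(z)\},\qquad G\equiv-K,\qquad F(x)=\big(x-x_1,\ \tfrac12f(x)^2\big).$$

Then $K$ is a closed convex cone, (1.1) reads $F(x)\in K$, and $F'$ is $1$-Lipschitz. Moreover,

$$Q^{-1}(z,t)=\{x:\ x-x_1-z\in Z,\ \varphi(x-x_1-z)\ge-t\},$$

so $x_1\in Q^{-1}(0)=N(x_0)$. If $x\in Q^{-1}(z,t)$, then for large $k$

$$x+z'-z+\frac{|t-t'|}{\varphi(v_k)}\,v_k\in Q^{-1}(z',t').$$

Letting $k\to\infty$ proves (2.1).

For a solution $x$ we have $x-x_1\in Z$, and $t=f(x)$ satisfies

$$h-t+t^2/2+p(x-x_1)\le0 .$$

If $\|x\|\le s$, or if $h=1/2$, this forces $t=s$ and $p(x-x_1)=0$. But then $x=x_1$ and $t=h<s$, a contradiction. Again there is no solution in $S[0,s]$, and none at all for $h=1/2$.

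**Example 4.3** (two equations). Let $B_1=\ell_1$, with elements $x=(\xi_0,\xi_1,\dots)$. Let $B_2=\mathbb R^2$ carry the sum norm, and let $G\equiv\{0\}$. Put

$$g(x)=\sum_{k\ge1}\frac{k\,\xi_k}{k+1},\qquad f(x)=\xi_0+g(x),$$
$$F(x)=\Big(\xi_0-\frac12,\ \ g(x)-\frac12f(x)^2-\frac12\sum_{k\ge1}\frac{\xi_k^2}{k+1}\Big).$$

The operator $F'(0)x=(\xi_0,g(x))$ maps the open unit ball onto the open unit ball, so (2.1) holds with $\lambda=1$. The matrix of the quadratic form $f(x)^2+\sum_{k\ge1}\xi_k^2/(k+1)$ has all entries in $[0,1]$, so $l=1$. The point $x_1=(\frac12,0,0,\dots)$ is a Newton iterate, so $h=1/2$.

The two components of $F$ add up to

$$-\frac12\big(f(x)-1\big)^2-\frac12\sum_{k\ge1}\frac{\xi_k^2}{k+1}.$$

This vanishes only at $(1,0,0,\dots)$, where the first component equals $1/2$. Hence $F$ has no zero.

We can now state the main result. The space $B_1$ is fixed, while $B_2$ varies with the problem.

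**THEOREM 4.4.** *Fix one of the classes I, II, III and a number $h_0\in(0,\frac12]$. The following are equivalent.*

*(a) $B_1$ is, respectively, CLUR, nearly strongly convex, or nearly very convex.*

*(b) Every problem of the class on $B_1$ has a Newton sequence with $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$ for all $n$.*

*(c) Every problem of the class on $B_1$ with $h=h_0$ has a solution in $S[x_0,s]$.*

*(d) Every problem of the class with $D=B_1$, quadratic $F$ and $h=1/2$ has a solution.*

*The equivalences persist if class II is restricted to $B_2=\mathbb R$, or class III to inclusions $F(x)\in K$ with $K$ a closed convex cone. For class I they are also equivalent to:*

*(e) Whenever (C1)–(C4) hold on $B_1$, some NLM sequence converges to a solution.*

*Proof.* Theorem 3.5 gives (a)⇒(b). Passing to the limit shows that (b) implies (c) and (d). For class I, Theorem 3.4 gives (a)⇒(e), and (e)⇒(d) is a special case.

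Now let (a) fail. For class I, take unit vectors with $\|u+v_k\|\to2$ such that $\{v_k\}$ has no convergent subsequence, and let $f_k$ norm $u+v_k$. For class II, take $f,u,v_k$ violating Definition 2.3 and put $f_k=f$. In both cases Example 4.1(b) applies after finitely many terms are dropped. For class III use Example 4.2. Taking $h=h_0$ refutes (c), and taking $h=1/2$ refutes (d). □

Since the examples satisfy $(A_1)$–$(A_8)$, the convergence assertion of [16, Theorem 3.1] holds in $B_1$ exactly when $B_1$ is CLUR. Here its hypotheses are read as in Section 3, and its conclusion as the existence of a convergent sequence.

**COROLLARY 4.5.** *Statements (b)–(d) of Theorem 4.4*

*(i) hold for all three classes in Hilbert spaces, in $L_p$ with $1<p<\infty$, and in every separable Banach space under a suitable equivalent norm;*

*(ii) fail, even for cone inclusions, in $c_0$, $\ell_1$, $\ell_\infty$, $C[0,1]$, $L_1[0,1]$ and $L_\infty[0,1]$;*

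*(iii) hold under every equivalent norm exactly when $B_1$ is finite-dimensional (classes I and II) or reflexive (class III).*

*Proof.* (i) Uniformly convex spaces are CLUR. Separable spaces have equivalent locally uniformly rotund norms by Kadec's theorem [5].

(ii) Let $e_k$ be the unit vectors. In $\ell_1$, take $v_k=e_k$ and let $f$ be the sum of the coordinates. In $c_0$, take $v_k=e_1+\dots+e_k$ and let $f$ be the first coordinate. So neither space is nearly very convex. By the Hahn–Banach theorem this property passes to closed subspaces, and each listed space contains $c_0$ or $\ell_1$ isometrically.

(iii) Sufficiency was noted in Section 2. For necessity, write $B_1=\mathbb R\times V$ with $V$ a closed hyperplane, and use the maximum norm. The functional $(t,z)\mapsto t$ attains its norm on a translate of the unit ball of $V$. That ball is compact only in finite dimension, and weakly sequentially compact only if $V$ is reflexive. □

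**REMARK 4.6.** The three answers are different. On $\mathbb R\times\ell_2$, the maximum norm is nearly very convex but not nearly strongly convex. The norm

$$\|(t,z)\|=\|z\|_2+\Big(t^2+\sum_k4^{-k}z_k^2\Big)^{1/2}$$

is nearly strongly convex, because the space is reflexive and weak and norm convergence of sequences agree on its unit sphere. It is not CLUR, since $\|(1,0)\|=1$, $\|(0,e_k)\|\to1$ and $\|(1,e_k)\|\to2$.

**REMARK 4.7.** Condition (C3), which comes from $(A_6)$ of [16], cannot be weakened to $\operatorname{dist}(x_0,N(x_0))\le s_1$ in any infinite-dimensional space. Take $v_k$ as in Example 4.1, let $f_k$ norm $v_k$, and define $F$ by the same formula. Put

$$G^{-1}(y)=\{(\tfrac12+\tfrac1k+\|y\|)v_k:\ k\ge1\}.$$

The graph is closed, (2.1) holds globally with $\lambda=1$, and $\operatorname{dist}(0,N(0))=1/2$. A solution on the $k$-th branch would give $t=f_k(x)\ge\frac12+\frac1k+\frac{t^2}2$, which is impossible.

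## 5. Conclusion

Under the Aubin property, the validity of Kantorovich's theorem with equality allowed is a geometric property of the domain norm. For Lipschitz derivatives we have identified it exactly in three classes of problems. In particular, the existence of a solution and of a majorized Newton sequence in Robinson's setting extends from reflexive spaces to nearly very convex spaces, and no further. The convergence assertion of [16], read as above, holds precisely in CLUR spaces.

We have not decided whether (C5) is needed for the error bounds in Theorem 3.4, or whether cases (II) and (III) of Theorem 3.5 have analogues for general Newton-like methods.
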